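\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[font=small]{caption}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{informaltheorem}{Theorem}
\renewcommand{\theinformaltheorem}{\Alph{informaltheorem}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem*{question}{Question}
\newtheorem{definition}{Definition}
\surroundwithmdframed[nobreak=true]{informaltheorem}
\surroundwithmdframed[nobreak=true]{question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Lin}{\mathrm{LIN}}
\newcommand{\Mass}{\mathrm{MASS}}
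\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\acc}{\mathrm{acc}}

\title{Private online prediction of real-valued labels\\
must pay for the horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sanyal (2026) proved that every binary class with a finite mistake bound
has an $(\epsilon,\delta)$-jointly private online predictor whose
expected mistake bound is independent of the horizon $T$ and
polylogarithmic in $1/\delta$. We show that this theorem does not extend
to real-valued labels. It fails for noiseless linear regression on the
unit ball, where the total squared loss is at most $1$ without privacy.
In dimension at least $T$, for $0<\epsilon\le1$ and $1/T\le\delta\le c$
with $c>0$ an absolute constant, every jointly private predictor has
expected loss
\[
  \Omega\Bigl(\min\Bigl\{\frac{\log T\,\log(1/\delta)}{\log\log(1/\delta)},
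  \frac1\delta\Bigr\}\Bigr)
\]
on some fixed realisable stream. For fixed $\epsilon$, we match this
bound up to a factor $(\log\log T)^{O(1)}$ with a predictor whose loss
does not depend on the dimension. The best guarantee valid for all
horizons and dimensions is $\Theta(1/\delta)$, which is attained by
publishing each example with probability $\delta$. At $\delta=1/\log T$,
the optimal loss is $\Theta(\log T)$, against $O((\log\log T)^2)$ for
each binary Littlestone class. The same lower bound holds for absolute
loss, on another class whose non-private loss is at most $1$.
\end{abstract}

\section{Introduction}

An online predictor sees an instance, announces a guess for its label,
and is then told the label. In the realisable setting, all labels come
from one unknown member of a known class. For many classes, the total
loss can be kept bounded however long the stream is. With binary labels,
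these are the classes of finite Littlestone dimension~\cite{Lit88}. The
basic real-valued example is linear regression on the Euclidean unit
ball $\Ball_D\subseteq\mathbb{R}^D$:
\[
  \Lin_D=\{x\mapsto\ip{w}{x}:w\in\Ball_D\},\qquad x\in\Ball_D.
\]
Here the Widrow--Hoff rule has total squared loss $\Loss_T\le1$ for
every horizon $T$ and every dimension $D$, including
$D=\infty$~\cite{CLW96}.

\medskip
\noindent\textbf{Private prediction of binary labels.} Joint
differential privacy asks that each example be hidden from an observer
of the predictions in all the other rounds. Kaplan et
al.~\cite{KMMNS23} showed that Littlestone classes can be predicted under
this constraint with a number of mistakes polylogarithmic in $T$. Cohen
et al.~\cite{CLNSS24} removed the dependence on $T$ for point functions.
Sanyal~\cite{San26} removed it for every class of Littlestone dimension
$d$, with the bound $O_d(\epsilon^{-2}\log^2(2/(\epsilon\delta)))$. The
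content of these results lies in the dependence on $\delta$, since a
horizon-independent bound of order $1/\delta$ is available from the
\emph{name-and-shame} algorithm, which learns non-privately from a random
$\delta$ fraction of the examples.

Sanyal's predictor exploits the fact that two accurate binary predictors
agree exactly on all but a few rounds, and that a change of predictor is
invisible on those rounds. Two accurate real-valued predictors may differ
slightly in every round. We ask whether this is a real obstacle.

\begin{question}
Suppose that a real-valued class can be predicted with bounded total
loss. Can it be predicted under joint privacy with a loss that is
independent of $T$ and polylogarithmic in $1/\delta$?
\end{question}

\noindent\textbf{Linear regression.} The answer is no, even for linear
functions.

\begin{informaltheorem}\label{thm:informal-lower}
Let $D\ge T$, $0<\epsilon\le1$ and $1/T\le\delta\le c$, where $c>0$ is an
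absolute constant. For each $(\epsilon,\delta)$-jointly private predictor
of $\Lin_D$, some fixed realisable stream of length $T$ forces
\[
  \E[\Loss_T]=\Omega\Bigl(\min\Bigl\{
  \frac{\log T\,\log(1/\delta)}{\log\log(1/\delta)},\ \frac1\delta\Bigr\}\Bigr).
\]
\end{informaltheorem}

Letting $T$ grow shows that no horizon-independent guarantee for
$\Lin_\infty$ beats name-and-shame by more than a constant factor. That
algorithm is already optimal when $\delta\ge1/\log T$. It remains private
if it releases its whole hypothesis in each round. Thus, in the range of
$\delta$ where~\cite{San26} separates releasing hypotheses from releasing
predictions, the two tasks have the same cost for linear regression.

For smaller $\delta$, the costs of the horizon and of $\delta$ multiply.
Our second result shows that their product is the right rate.

\begin{informaltheorem}\label{thm:informal-upper}
For all $D$, $T\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/10$, some
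$(\epsilon,\delta)$-jointly private predictor of $\Lin_D$ satisfies, on
all realisable streams of length $T$,
\[
  \E[\Loss_T]=O\Bigl(\frac{\log T\,\log(1/\delta)}{\epsilon^2}
  \Bigl(\log\log\frac{T}{\epsilon\delta}\Bigr)^4\Bigr).
\]
\end{informaltheorem}

For fixed $\epsilon$, $D\ge T$ and $1/T\le\delta\le c$, the optimal loss
is therefore $\min\{\log T\log(1/\delta),1/\delta\}$ up to a factor
$O((\log\log T)^5)$. Table~\ref{tab:comparison} compares this with the
binary case.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
Class & $\delta=1/\log T$ & $\delta=1/T$ & Supremum over $T$\\
\midrule
Binary, upper bound & $O((\log\log T)^2)$ & $O(\log T)$
  & $O(\log^2(1/\delta))$\\
$\Lin_\infty$, lower bound & $\Omega(\log T)$
  & $\Omega(\log^2T/\log\log T)$ & $\Omega(1/\delta)$\\
$\Lin_\infty$, upper bound & $O(\log T)$
  & $O(\log^2T\,(\log\log T)^4)$ & $O(1/\delta)$\\
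\bottomrule
\end{tabular}
\caption{Expected total loss of jointly private prediction at fixed
$\epsilon$. The first row concerns any fixed Littlestone class. Its
middle entry follows from~\cite{LWY25} and the other two
from~\cite{San26}. The second row is Theorem~\ref{thm:informal-lower}.
The third is Theorem~\ref{thm:informal-upper} and name-and-shame.
Without privacy, all entries are $O(1)$.}
\label{tab:comparison}
\end{table}

\medskip
\noindent\textbf{Absolute loss.} The expected number of mistakes of a
randomised binary predictor is an absolute loss, so one might hope that
the binary theorem extends to that loss. It does not.

\begin{informaltheorem}\label{thm:informal-absolute}
There is a countable class of $[0,1]$-valued functions whose total
absolute loss is at most $1$ without privacy, and for which the lower
bound of Theorem~\ref{thm:informal-lower} holds for absolute loss.
\end{informaltheorem}

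\subsection{Problem setting and preliminaries}

\noindent\textbf{Setting.} We use the prediction model of~\cite{San26}
with real labels. A stream $S=((x_t,y_t))_{t=1}^T$ with $y_t\in[-1,1]$ is
chosen before the predictor runs. In round $t$, the predictor receives
$x_t$, outputs $\hat y_t\in\mathbb{R}$, and then receives $y_t$. It may
know $T$. The stream is \emph{realisable} if one function $f$ in the
class has $f(x_t)=y_t$ for all $t$. We write
\[
  \Loss_T=\sum_{t=1}^T(\hat y_t-y_t)^2,\qquad
  \Loss_T^{\mathrm{abs}}=\sum_{t=1}^T|\hat y_t-y_t|.
\]
The ball $\Ball_\infty$ is the unit ball of $\ell_2$. Logarithms without
a base are natural, and $1/0=\infty$.

\begin{definition}[Joint privacy~\cite{KPRU14}]
A predictor is $(\epsilon,\delta)$-jointly differentially private (JDP)
if the following holds whenever two streams $S,S'$, realisable or not,
differ only in round $i$. For each event $E$ determined by
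$(\hat y_t)_{t\ne i}$,
\[
  \Pp_S[E]\le e^\epsilon\,\Pp_{S'}[E]+\delta.
\]
\end{definition}

We use two standard facts. The first follows by changing one round at a
time and integrating over the level sets of $\Psi$.

\begin{fact}[Group privacy]\label{fact:group}
Let $S,S'$ agree outside a set of at most $g$ rounds, and let
$\Psi\in[0,b]$ be a function of the predictions outside that set. An
$(\epsilon,\delta)$-JDP predictor satisfies
$\E_S[\Psi]\le e^{g\epsilon}(\E_{S'}[\Psi]+g\delta b)$.
\end{fact}

\begin{fact}[Name-and-shame]\label{fact:shame}
For $0<\delta\le1$, $\Lin_D$ has a $(0,\delta)$-JDP predictor with
$\E[\Loss_T]\le1/\delta$ on all realisable streams.
\end{fact}

This is the subsampling argument of~\cite{DSS24,CLNSS24}. Start from
$w=0$, predict $\hat y=\ip{w}{x}$, and apply the update
$w\gets w+(y-\hat y)x$ with probability $\delta$. If $w^\star$ realises
the stream, an update lowers $\|w-w^\star\|^2$ by at least
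$(y-\hat y)^2$, which gives the loss bound. With probability $1-\delta$,
a given example has no effect on any other round.

\subsection{Technical ideas}

\noindent\textbf{Lower bound.} An adversary can force constant squared
loss at any single scale $\gamma$, by presenting $\gamma^{-2}$ orthogonal
instances with labels of size $\gamma$. There are about $\log T$ scales.
Without privacy their costs do not add, because the few examples at a
coarse scale already reveal what is needed at the finer scales. We show
that a private predictor cannot carry this information across scales.

Take a tree of large arity, and let the target vector be the normalised
indicator of its leaves, hidden in a much larger set of coordinates. We
present the nodes level by level. The instance for a node is the
normalised indicator of the leaves below it, and it arrives among many
decoys with label zero. A non-private predictor recognises a true node
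because it overlaps its ancestors.

This construction is not yet hard. A deep node has many ancestors, so a
decision based on them is insensitive to any one of them. We therefore
give each node a random \emph{type} $k$, and delete its leaves from the
$k$ nearest examples above it. Almost all nodes have type zero. A node of
maximal type is orthogonal to the entire past, and so it looks like a
decoy. A predictor that succeeds on type zero must then treat some two
consecutive types differently. The distinction between these types is
recorded in a single ancestor's example. That ancestor has exponentially
many descendants, so even a small difference in treatment exposes its
example. Each such comparison leaves a slack of order $\delta$, which
produces the term $1/\delta$. Finally, the decoys allow each node to be
repeated about $\log(1/\delta)$ times, which produces the product.

\medskip
\noindent\textbf{Upper bound.} We keep one weight vector for each scale
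$2^{-j}$. In each round we move from coarse to fine scales while their
predictions remain consistent, and release the last consistent prediction
with noise of that scale. Composition over the rounds would cost a power
of $T$. We avoid it by following each release with a small gradient step
in the directions that the release may have exposed. Given the released
values, this step brings the runs on two neighbouring streams closer
together. The privacy cost of a round is paid for by the decrease in
their squared distance, and these decreases telescope. The consistency
tests use one Euclidean norm across all scales, which avoids composition
over the scales as well.

\subsection{Related work}

Private online learning, in which a hypothesis is released in each round,
was shown to be possible for Littlestone classes in~\cite{GL21}. Lower
bounds that grow with $T$ are proved in~\cite{CLNSS24,DSS24,LWY24,San26}.
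They inspect the hypothesis on rounds whose examples are uninformative,
and they do not apply to predictors. For predictors of $\Lin_D$, the best
lower bound we know from earlier methods is the packing
argument~\cite{HT10} applied to coordinate vectors. For $\epsilon=1$ and
$D\ge T$, it gives $\Omega(\log\min\{T,1/\delta\})$, which is compatible
with a positive answer to our question. It is the one-level case of our
construction.

Realisable online regression without privacy is characterised
in~\cite{AHKKV23}. Private regression from independent samples is studied
for general classes in~\cite{JKT20,Gol21}, and for linear classes of
unbounded dimension in~\cite{CLRS25}. The realisable online algorithms
of~\cite{AFKT23} for convex losses release a parameter vector, and their
regret bounds are polynomial in the dimension.

Several of our tools have earlier sources. The chain of types follows the
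fingerprinting code of Boneh and Shaw~\cite{BS98}, and comparing a
correlation with its value after resampling one record is standard in
privacy lower bounds~\cite{BUV14,DSSUV15}. What we add is a tree in which
each node serves both as a record for the finer levels and as a query for
the coarser ones, with all levels realised by one unit vector. Our choice
of scale resembles Lepski's method~\cite{Lep90}. Non-expansive updates
are used for privacy in~\cite{FMTT18}, where the intermediate iterates
stay hidden. Charging a test mainly when it rejects is in the spirit of
the sparse vector and target-charging techniques~\cite{CL23}. The flat
tails of our tests are adapted from the bounded noise of Dagan and
Kur~\cite{DK20}.

\section{Lower bounds for online prediction}\label{sec:lower}

\subsection{Lower bound for a game with sets}

Both lower bounds reduce to the following weighted binary game. Fix
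positive integers $q,m,L$, and put
\[
  R=2^{17}m^3,\qquad H=8\cdot3^mLR^L.
\]
Take the complete $R$-ary tree with levels $0,\ldots,L-1$. Let $W$ be its
set of leaves, and let $I_v\subseteq W$ be the set of leaves below a node
$v$. A node at level $j$ has $|I_v|=R^{-j}|W|$. The ground set $U$ is the
disjoint union of $W$ and of copies $I_{v,1},\ldots,I_{v,H}$ of $I_v$,
for all nodes $v$.

The rounds are divided into \emph{windows}, one for each node, in order
of increasing level. A window consists of $H$ \emph{slots}, a slot of $m$
\emph{blocks}, and a block of $q$ rounds. The level of a round is the
level of its node. The total number $T_0$ of rounds and the size of $U$
satisfy
\begin{equation}\label{eq:sizes}
  T_0/q\le mHR^L\le3^mR^{4L},\qquad |U|\le2LHR^L\le3^mR^{4L}.
\end{equation}

\begin{definition}[Set game]
In round $t$, the predictor receives $A_t\subseteq U$, outputs a bit
$\hat z_t$, and then receives a bit $z_t$. A round of level $j$ costs
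$R^{-j}$ if
\[
  (\hat z_t,z_t)=(1,0),\qquad\text{or}\qquad
  (\hat z_t,z_t)=(0,1)\ \text{ and }\ |A_t|\ge\tfrac12R^{-j}|W|.
\]
Otherwise it costs nothing. A stream is \emph{consistent} if there is a
target $W'\subseteq U$ with $|W'|=|W|$ such that $A_t\subseteq W'$ when
$z_t=1$, and $A_t\cap W'=\varnothing$ when $z_t=0$.
\end{definition}

\begin{proposition}\label{prop:game}
Suppose that $q\epsilon\le1$ and $qm\delta\max\{L,e^m\}\le1/48$. Each
$(\epsilon,\delta)$-JDP predictor for the set game has expected total
cost at least $qmL/3$ on some consistent stream.
\end{proposition}

\begin{proof}
Let $M$ be the predictor's largest expected cost on a consistent stream.
We may assume $M\le qmL$. Draw one uniformly random permutation of $U$
and apply it to all sets before the predictor sees them. This preserves
privacy and the bound $M$. We may therefore assume that the predictor is
\emph{symmetric}: its output distribution is unchanged when a fixed
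permutation of $U$ is applied to all the sets in the stream.

\medskip
\noindent\textbf{The random stream.} Let $\theta=1/32$, and let $\tau$
have the distribution
\[
  \Pp[\tau=k]=\frac{\theta^{\lceil k/m\rceil}}m\quad(k\ge1),\qquad
  \Pp[\tau=0]=\frac{30}{31}.
\]
Give each node $v$ at level $j$ an independent \emph{type} $\rho_v$,
distributed as $\min\{\tau,jm\}$. For a node $u$ and $1\le b\le m$, set
\begin{equation}\label{eq:sets}
  A_{u,b}=I_u\setminus\bigcup\bigl\{I_v:\ v\text{ lies $r\ge1$ levels below }u
  \text{ and }\rho_v\ge(r-1)m+b\bigr\},
\end{equation}
where $v$ ranges over the descendants of $u$. For each $u$, choose a
\emph{true slot} $h_u$ uniformly from $\{1,\ldots,H\}$. All rounds in
block $b$ of this slot contain the example $(A_{u,b},1)$. Each other slot
$h$ of the window holds a \emph{decoy}. To form it, draw an independent
copy of the tuple $(A_{u,1},\ldots,A_{u,m})$ using fresh types, move it
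from $I_u$ to $I_{u,h}$, and present it in the same way with labels $0$.
Every resulting stream is consistent with the target $W$.

Let $Y_v$ be the fraction of rounds in the true slot of $v$ on which the
predictor outputs $1$. Fix a level $j$, and define
\[
  a_k=R^{-j}\sum_{v\text{ at level }j}\E[Y_v\mid\rho_v=k],
  \qquad0\le k\le jm.
\]
The next two lemmas are proved in Section~\ref{sec:lower-proofs}. The
first says that a node of maximal type is rarely recognised.

\begin{lemma}\label{lem:decoy}
$a_{jm}\le1/4$.
\end{lemma}

The second says that consecutive types are treated almost alike.

\begin{lemma}\label{lem:types}
For $1\le k\le jm$ and $r=\lceil k/m\rceil$,
\[
  a_{k-1}-a_k\le e\sqrt{\frac{2m}{(\theta R)^r}}+2eq\delta.
\]
\end{lemma}

\noindent\textbf{Adding the costs.} There are $m$ values of $k$ for each
$r$, and $\sqrt{\theta R}=64m^{3/2}$. Hence
\[
  a_0\le\frac14+e\sqrt2\,m^{3/2}\sum_{r\ge1}(64m^{3/2})^{-r}+2eqmL\delta
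  \le\frac14+\frac{e\sqrt2}{63}+\frac{2e}{48}\le\frac12.
\]
Since $\Pp[\rho_v\ne0]\le1/31$, the average of $\E[Y_v]$ over level $j$
is at most $1/2+1/31$.

Call $v$ \emph{full} if $|A_{v,b}|\ge|I_v|/2$ for all $b$. The smallest
of these sets is $A_{v,1}$, and the expected fraction of $I_v$ missing
from it is at most
\[
  \sum_{r\ge1}\Pp[\tau>(r-1)m]=\frac{\theta}{(1-\theta)^2}<\frac1{30}.
\]
By Markov's inequality, $v$ is full with probability at least $14/15$.
The true slot of a full node at level $j$ costs $qmR^{-j}(1-Y_v)$. The
expected cost of level $j$ is therefore at least
\[
  qm\Bigl(\frac{14}{15}-\frac12-\frac1{31}\Bigr)\ge\frac{qm}3.
\]
Summing over the $L$ levels gives $M\ge qmL/3$.
\end{proof}

\subsection{Lower bound for linear regression}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let
$0<\epsilon\le1$, $0\le\delta\le\epsilon/C$ and
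$n:=\min\{D,\epsilon T\}\ge C$, and put
$\lambda=\log\min\{n,\epsilon/\delta\}$. For each
$(\epsilon,\delta)$-JDP predictor of $\Lin_D$, some fixed realisable
stream of length $T$ forces
\begin{equation}\label{eq:lower}
  \E[\Loss_T]\ge c\min\Bigl\{\frac{\log n}{\epsilon}\cdot
  \frac{\lambda}{\log\lambda},\ \frac1\delta\Bigr\}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:informal-lower} follows from the case $\epsilon=1$.

\begin{proof}
Choose
\[
  q=\lfloor1/\epsilon\rfloor,\qquad m=\lfloor\lambda/4\rfloor,\qquad
  L=\Bigl\lfloor\min\Bigl\{\frac{\log n}{8\log R},\frac1{48qm\delta}\Bigr\}\Bigr\rfloor.
\]
When $C$ is large, $m\ge1$ and
$qm\delta e^m\le e^{-\lambda}e^{2m}\le e^{-\lambda/2}\le1/48$. Also
$\log R=O(\log\lambda)=O(\log\log n)$. Both terms in the definition of
$L$ are thus at least $1$, and Proposition~\ref{prop:game} applies.
Since $3^mR^{4L}\le n$, the bounds~\eqref{eq:sizes} give $T_0\le T$ and
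$|U|\le D$. Identify $U$ with a set of coordinates.

We turn the regression predictor into a predictor for the set game.
Translate an example $(A,z)$ into
\[
  x=\frac{\one_A}{\sqrt{|A|}},\qquad
  y=z\min\Bigl\{1,\sqrt{|A|/|W|}\Bigr\},
\]
with $x=0$ when $A$ is empty. Use the example $(0,0)$ after round $T_0$.
In a round of level $j$, output $\hat z=1$ exactly when
$\hat y\ge\sqrt{R^{-j}/8}$. Each example is translated separately, so the
new predictor is $(\epsilon,\delta)$-JDP. A consistent stream with target
$W'$ becomes a stream realised by the unit vector
$\one_{W'}/\sqrt{|W'|}$.

Consider a round that costs $R^{-j}$. Either $y=0$ and
$\hat y\ge\sqrt{R^{-j}/8}$, or $y\ge2\sqrt{R^{-j}/8}$ and
$\hat y<\sqrt{R^{-j}/8}$. In both cases the squared loss is at least
$R^{-j}/8$. So some realisable stream has
\[
  \E[\Loss_T]\ge\frac{qmL}{24}
  \ge\frac1{48}\min\Bigl\{\frac{qm\log n}{8\log R},\frac1{48\delta}\Bigr\},
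\]
which implies~\eqref{eq:lower}.
\end{proof}

\subsection{Lower bound for absolute loss}

Fix numbers $\beta_1,\beta_2,\ldots\in[1/2,1]$ that are linearly
independent over $\mathbb{Q}$. The instances of the class $\Mass$ are the
finite sets $A\subseteq\mathbb{N}$. The class contains, for each finite
nonempty $V\subseteq\mathbb{N}$, the function
\[
  f_V(A)=\frac1{|V|}\sum_{a\in A\cap V}\beta_a.
\]
The weights make an exact label reveal $A\cap V$. Encoding information
in exact real labels is a known device~\cite{BLW96}.

\begin{theorem}\label{thm:absolute}
The class $\Mass$ has a non-private predictor with
$\Loss_T^{\mathrm{abs}}\le1$ on all realisable streams.
Theorem~\ref{thm:lower} holds for $\Mass$ and $\Loss_T^{\mathrm{abs}}$,
with $n=\epsilon T$.
\end{theorem}

\begin{proof}
By linear independence, $f_V(A)$ determines the rational coefficient
$\one\{a\in V\}/|V|$ of $\beta_a$ for each $a\in A$. Predict the sum of
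the terms whose coefficients are already known. An element $a\in V$ adds
$\beta_a/|V|$ to the loss when it first appears and nothing afterwards.
The total loss is thus at most $1$.

For the lower bound, repeat the proof of Theorem~\ref{thm:lower} with
$U\subseteq\mathbb{N}$, padding with $(\varnothing,0)$. Translate $(A,z)$
into the instance $A$ with label
$z\min\{1,|W|^{-1}\sum_{a\in A}\beta_a\}$, and output $\hat z=1$ exactly
when $\hat y\ge R^{-j}/8$. A consistent stream with target $W'$ is
realised by $f_{W'}$. In a round that costs $R^{-j}$, the label is either
$0$ or at least $R^{-j}/4$, and the prediction is on the other side of
the threshold. The absolute loss is again at least $R^{-j}/8$.
\end{proof}

\section{Private predictor for linear regression}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $T\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/10$. In any dimension
$D\le\infty$, Algorithm~\ref{alg:predictor} is $(\epsilon,\delta)$-JDP.
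On each realisable stream of length $T$, it satisfies
\[
  \E[\Loss_T]\le\frac{C\log T\,\log(1/\delta)}{\epsilon^2}
  \Bigl(\log\log\frac T{\epsilon\delta}\Bigr)^4,
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
We define the predictor, bound its loss, and then prove privacy. The
lemmas stated along the way are proved in
Section~\ref{sec:upper-proofs}.

\medskip
\noindent\textbf{Step 1: the predictor.} For absolute constants
$c_0,C_0>0$ chosen below, set
\[
  J=\lceil\log_4T\rceil,\quad\gamma_j=2^{-j},\quad
  K=C_0+\log\log\frac T{\epsilon\delta},\quad
  \eta=\frac{c_0\epsilon^2}{K^4\log(2/\delta)},\quad
  \kappa=\frac\eta{10^4}.
\]
The state is a tuple $w=(w_0,\ldots,w_J)$ of vectors in $\Ball_D$. We
give such tuples the inner product
$\ip{w}{w'}_*=\sum_j\gamma_j^{-2}\ip{w_j}{w'_j}$, with norm
$\|\cdot\|_*$. For the current instance $x$, write
$p_j=p_j(w)=\ip{w_j}{x}$, and define
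\[
  G_h(w)=\frac13\Bigl(\frac{p_j-p_{j-1}}{\gamma_j}\Bigr)_{1\le j\le h},
  \qquad N_h=\|G_h(w)\|,\qquad0\le h\le J.
\]
The linear map $w\mapsto(p_j/\gamma_j)_j$ has norm at most $1$ from
$\|\cdot\|_*$ to the Euclidean norm. So does $G_h$, because
$(p_j-p_{j-1})/\gamma_j=p_j/\gamma_j-2p_{j-1}/\gamma_{j-1}$.

Our tests reject with probability
\[
  \phi(u)=\frac{f(u-1)}{f(u-1)+f(3-u)},\qquad\text{where }
  f(v)=\begin{cases}\exp(-v^{-K}),&v>0,\\0,&v\le0.\end{cases}
\]
Thus $\phi(u)=0$ for $u\le1$, and $\phi(u)=1$ for $u\ge3$. Let $\Pi$ be
the projection onto the Euclidean ball of radius $5$ about the origin.
For an affine map $F$ on tuples, let $F^*$ be the adjoint of its linear
part with respect to $\ip\cdot\cdot_*$. Put
$\kappa_1=\kappa_2=\kappa_3=\kappa$ and $\kappa_4=\eta$.

\begin{algorithm}[H]
\caption{A jointly private predictor for $\Lin_D$}\label{alg:predictor}
\small
\begin{algorithmic}[1]
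\State $w\gets(0,\ldots,0)$.
\For{each round}
  \State Receive $x$.
  \State For $j=1,\ldots,J$, reject $j$ with probability $\phi(N_j)$ and
    accept it otherwise. Stop at the first rejection.
  \State Let $k\in\{0,\ldots,J\}$ be the number of acceptances.
  \State Draw $g\sim\mathcal N(0,1)$, predict $\hat y=p_k+\gamma_kg$, and
    receive $y$.
  \State Let $k'$ be the least $j\in\{0,\ldots,k\}$ with
    $|\hat y-y|\ge10\gamma_j$, or $k+1$ if there is none.
  \State Holding $x,y,k,k',\hat y$ fixed, define the affine maps
  \[
    F_1=G_k,\quad F_2=G_{\min\{k+1,J\}},\quad
    F_3=\frac{p_k(\cdot)-\hat y}{\gamma_k},\quad
    F_4=\Bigl(\frac{p_j(\cdot)-y}{\gamma_j}\Bigr)_{0\le j\le\min\{k',J\}}.
  \]
  \State $w\gets w-\sum_{a=1}^4\kappa_aF_a^*\,\Pi(F_a(w))$. Then project
    each $w_j$ onto $\Ball_D$.
\EndFor
\end{algorithmic}
\end{algorithm}

The map $F_4$ learns from the label. The other three maps are there for
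privacy. The analysis also uses
\[
  \sigma_0=12\eta,\qquad\alpha=\frac2\epsilon\log\frac2\delta,\qquad
  B=C_1\alpha^2K^4,
\]
where $C_1\ge8$ is the absolute constant of Lemma~\ref{lem:test}. We
first choose $c_0$ so small that, for all $K\ge4$,
\begin{equation}\label{eq:small}
  6eK^2\alpha\sigma_0\le1,\qquad B\sigma_0^2\le1,\qquad
  \frac{2\sigma_0^2}\kappa\le\min\Bigl\{1,\frac{\log(2/\delta)}B\Bigr\}.
\end{equation}
This is possible because $\alpha\sigma_0=24c_0\epsilon/K^4$,
$\sigma_0^2/\kappa=O(\eta)$ and $B\eta=4C_1c_0\log(2/\delta)$. The first
inequality implies $\sigma_0\le1$ and $\sum_a\kappa_a\le1/4$. We then
choose $C_0$ so large that
\begin{equation}\label{eq:large}
  K\ge4,\qquad e^K\ge J,\qquad\exp(1-e^K)\le\frac{\delta\sigma_0^2}{2J}.
\end{equation}
For the last inequality, put $X=T/(\epsilon\delta)$. It suffices that
$\exp(e^K)\ge c_0^{-2}K^8X^8$. For large $C_0$, the number
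$\exp(e^K/2)=X^{e^{C_0}/2}$ exceeds both $X^8$ and $c_0^{-2}K^8$.

\medskip
\noindent\textbf{Step 2: the loss.} Let $w^\star\in\Ball_D$ realise the
stream, and let $\Phi=\sum_{j=0}^J\|w_j-w^\star\|^2$. Write $\Delta\Phi$
for its change in one round.

\begin{lemma}\label{lem:progress}
In each round, conditionally on the past and on $k$,
\[
  \E[\Delta\Phi]\le-\frac\eta{2000}\,\E[(\hat y-y)^2]+\frac\eta{2T}.
\]
\end{lemma}

Initially $\Phi\le J+1$, and $\Phi$ is never negative. Summing over the
rounds gives $\E[\Loss_T]\le2000(J+1)/\eta+1000$, which is the claimed
bound.

\medskip
\noindent\textbf{Step 3: privacy.} This step does not use realisability.
The first lemma shows that the update moves a state only slightly, and
brings two states closer.

\begin{lemma}\label{lem:contraction}
Fix $x,y,k,\hat y$, and let $\mathcal U$ be the resulting update map. For
states $w,w'$, put $D_a=\|\Pi(F_a(w))-\Pi(F_a(w'))\|$. Then
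$\|\mathcal U(w)-w\|_*\le6\eta$, and
\[
  \|\mathcal U(w)-\mathcal U(w')\|_*^2\le\|w-w'\|_*^2-\kappa(D_1^2+D_2^2+D_3^2).
\]
\end{lemma}

The next two lemmas bound the privacy cost of one test and of one
prediction.

\begin{lemma}\label{lem:test}
There is an absolute constant $C_1\ge8$ for which \eqref{eq:small}
and~\eqref{eq:large} imply the following. Let
$|u-u'|\le\sigma\le\sigma_0$. Let $P,Q$ be the distributions on
$\{\acc,\rej\}$ with $P_\rej=\phi(u)$ and $Q_\rej=\phi(u')$. There is a
set $\mathcal E$ of \emph{exceptional} outcomes with
$P(\mathcal E)\le\delta\sigma^2/(2J)$, such that $P_o,Q_o>0$ for
$o\notin\mathcal E$ and
\[
  \sum_{o\notin\mathcal E}P_o\Bigl(\frac{P_o}{Q_o}\Bigr)^{\alpha}
  \exp\Bigl(-B\sigma^2\Bigl(\one\{o=\rej\}+\frac1J\Bigr)\Bigr)\le1.
\]
\end{lemma}

\begin{lemma}\label{lem:gaussian}
If $|s|\le\sigma_0$ and $g\sim\mathcal N(0,1)$, then
$\E\exp\bigl(\alpha(sg+s^2/2)-Bs^2\one\{|g|\le1\}\bigr)\le1$.
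\end{lemma}

Let $S,S'$ differ only in round $i$. Use the same randomness for both
runs before round $i$, and condition on the randomness of both runs
through round $i$. The predictions before round $i$ coincide. By
Lemma~\ref{lem:contraction}, the two states after round $i$ are at
distance at most $\sigma_0$.

The \emph{transcript} is the list of all test outcomes and predictions
after round $i$. Let $\mathsf P,\mathsf Q$ be its distributions on $S$
and $S'$. It suffices to prove
$\mathsf P(E)\le e^\epsilon\mathsf Q(E)+\delta$ for all events $E$. A
transcript determines the update map of each later round, and this map is
the same for both streams. It therefore determines two sequences of
states, $w$ for $S$ and $w'$ for $S'$, whose distance never increases.

Draw the transcript from $\mathsf P$, and assign a \emph{charge} to each
of its entries. Consider the test of index $j$, with $N_j=\|G_j(w)\|$. If
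$N_j\ge4$, both states reject with certainty, and we put $\sigma=0$.
Otherwise put $\sigma=\|G_j(w-w')\|\le\sigma_0$, so that
Lemma~\ref{lem:test} applies. The charge of the test is
$\sigma^2(\one\{\text{it rejects}\}+1/J)$. For a prediction, put
$s=(p_k(w)-p_k(w'))/\gamma_k$. Then $|s|\le\sigma_0$, and the
log-likelihood ratio of the prediction is $sg+s^2/2$. Its charge is
$s^2\one\{|g|\le1\}$.

We bound the charges in one round. Since $N_k<3$, the projection $\Pi$
fixes both $G_k(w)$ and $G_k(w')$. Each accepted test therefore has
$\sigma\le\|G_k(w-w')\|=D_1$. A rejected test has index $k+1$, and for
the same reason it has $\sigma=D_2$ unless $\sigma=0$. If $|g|\le1$, then
$\Pi$ fixes $F_3(w)=-g$ and $F_3(w')=-g-s$, so $|s|=D_3$. There are at
most $J$ tests and at most one rejection. The round is thus charged at
most $2(D_1^2+D_2^2+D_3^2)$. By Lemma~\ref{lem:contraction}, the total
charge $V$ of the transcript satisfies
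\begin{equation}\label{eq:charge}
  V\le\frac{2\sigma_0^2}{\kappa}\le\min\Bigl\{1,\frac{\log(2/\delta)}B\Bigr\}
\end{equation}
almost surely.

Let $\mathcal G$ be the event that no test has an exceptional outcome.
Summing the conditional probabilities of exceptional outcomes gives
\[
  \mathsf P(\mathcal G^c)\le\E\sum_{\text{tests}}\frac{\delta\sigma^2}{2J}
  \le\frac\delta2\,\E[V]\le\frac\delta2.
\]
On $\mathcal G$, let $Z$ be the log-likelihood ratio of the transcript,
which is the sum of the ratios of its entries. Apply
Lemmas~\ref{lem:test} and~\ref{lem:gaussian} to each entry, conditionally
on the earlier ones. This gives
$\E[e^{\alpha Z-BV}\one_{\mathcal G}]\le1$. By~\eqref{eq:charge} and
Markov's inequality,
\[
  \mathsf P(\mathcal G\cap\{Z>\epsilon\})\le\frac2\delta\,e^{-\alpha\epsilon}=\frac\delta2.
\]
The likelihood ratio is therefore at most $e^\epsilon$ outside an event
of $\mathsf P$-probability at most $\delta$, as required.
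\end{proof}

\section{Open problems and discussion}

For binary labels, bounded non-private loss is enough to make private
prediction independent of the horizon at a polylogarithmic price in
$1/\delta$~\cite{San26}. For real labels it is not. In our examples, a
non-private predictor pays once for all scales together, whereas a
private predictor pays for each scale separately.

Our bounds for linear regression differ by powers of $\log\log T$ and by
a factor $1/\epsilon$. They leave two further regimes open. When
$\delta=0$, Theorem~\ref{thm:lower} applies but
Theorem~\ref{thm:upper} does not. When $D$ is much smaller than $T$, the
lower bound has $\log D$ in place of $\log T$, and we do not know whether
the upper bound can be improved to match. It would also be interesting to
know whether linear regression is the worst case, that is, whether every
class with bounded non-private loss has private loss
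$O(\log T)\cdot\mathrm{polylog}(1/\delta)$ at fixed $\epsilon$.

\section{Proof of the lower bound for the set game}\label{sec:lower-proofs}

We keep the notation and assumptions from the proof of
Proposition~\ref{prop:game}.

\begin{proof}[Proof of Lemma~\ref{lem:decoy}]
Fix a node $v$ at level $j$, and condition throughout on $\rho_v=jm$.
By~\eqref{eq:sets}, all of $I_v$ is removed from every set belonging to
an ancestor of $v$. The other sets presented before the window of $v$ are
decoys or belong to nodes whose leaves are disjoint from $I_v$. So the
stream before this window avoids $I_v$ and all the copies $I_{v,h}$.
Moreover, it does not depend on the types of the strict descendants of
$v$. The tuple $(A_{v,1},\ldots,A_{v,m})$ depends only on those types. It
is therefore independent of the earlier stream, and its distribution is
unaffected by the conditioning.

Let $S^0$ be the random stream in which all $H$ slots of $v$ hold decoys.
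For a round $t$ in the window of $v$, let $\pi_t$ be the probability that
$\hat z_t=1$ on $S^0$. This stream is consistent, so
\begin{equation}\label{eq:false-positive}
  R^{-j}\sum_t\pi_t\le M\le qmL.
\end{equation}

Now condition the actual stream on $h_v=h$, and let $S^h$ be obtained
from it by changing the labels in the true slot of $v$ to $0$. Consider
the streams only up to the end of this slot. By the first paragraph, the
permutation that exchanges $I_v$ and $I_{v,h}$ carries the distribution
of $S^h$ to that of $S^0$. The predictor is symmetric, so for $t$ in slot
$h$ it outputs $\hat z_t=1$ on $S^h$ with probability $\pi_t$.

The output $\hat z_t$ depends on no label from round $t$ onwards. The
actual stream differs from $S^h$ in fewer than $qm$ labels before round
$t$. Fact~\ref{fact:group} and $q\epsilon\le1$ give
\[
  \Pp[\hat z_t=1\mid\rho_v=jm,\ h_v=h]\le e^m(\pi_t+qm\delta).
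\]
Average over the $qm$ rounds of the slot and over $h$, and
use~\eqref{eq:false-positive}. We obtain
\[
  \E[Y_v\mid\rho_v=jm]\le\frac{e^mLR^j}{H}+e^mqm\delta\le\frac18+\frac1{48}\le\frac14.
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:types}]
Write $k=(r-1)m+b$ with $1\le b\le m$. Fix a node $u$ at level $j-r$, and
let $\mathcal V$ be the set of its $R^r$ descendants at level $j$. Let
$\mu_i$ be the probability that a node at level $j$ has type $i$. Then
$\mu_{k-1},\mu_k\ge\theta^r/m$. For $v\in\mathcal V$, define
\[
  \xi_v=\frac{\one\{\rho_v=k-1\}}{\mu_{k-1}}-\frac{\one\{\rho_v=k\}}{\mu_k},
  \qquad\text{so that}\qquad
  \E|\xi_v|=2,\quad\E[\xi_v^2]\le\frac{2m}{\theta^r}.
\]
Let $\Xi=R^{-r}\sum_{v\in\mathcal V}\xi_vY_v$. The average of $\E[\Xi]$
over $u$ equals $a_{k-1}-a_k$, so it suffices to bound $\E[\Xi]$.

Let $\mathcal V'=\{v\in\mathcal V:\rho_v\in\{k-1,k\}\}$. Let $\mathcal F$
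consist of the set $\mathcal V'$ and of all the random choices defining
the stream, except the types of the nodes in $\mathcal V'$. Form a second
stream by redrawing those types independently from their conditional
distribution given $\mathcal F$. By~\eqref{eq:sets}, moving the type of
$v\in\mathcal V$ between $k-1$ and $k$ can affect only the set $A_{u,b}$.
The two streams therefore agree outside the $q$ rounds of one block in
the window of $u$.

Let $Y'_v$ be the analogue of $Y_v$ for an independent run on the second
stream. Put $\Xi'=R^{-r}\sum_{v\in\mathcal V}\xi_vY'_v$, with the
\emph{original} weights $\xi_v$. Given $\mathcal F$, these weights are
independent, have mean zero, and are independent of $(Y'_v)_v$. Since
$0\le Y'_v\le1$,
\[
  \E[(\Xi')^2]\le R^{-2r}\sum_{v\in\mathcal V}\E[\xi_v^2]\le\frac{2m}{(\theta R)^r}.
\]

Now fix all the random choices defining both streams. Then
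$\max\{\Xi,0\}$ is a function of the outputs at level $j$, where the
streams agree, and it is at most $R^{-r}\sum_v|\xi_v|$. The same function
of the second run is $\max\{\Xi',0\}$. Apply Fact~\ref{fact:group} with
$g=q$, and average over the fixed choices:
\[
  \E[\Xi]\le\E[\max\{\Xi,0\}]\le e\bigl(\E|\Xi'|+2q\delta\bigr)
  \le e\sqrt{\frac{2m}{(\theta R)^r}}+2eq\delta.\qedhere
\]
\end{proof}

\section{Proof of the private prediction bound}\label{sec:upper-proofs}

\subsection{The update}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Let $r=(r_j)_{j=0}^J$, where $r_j=p_j-y=\ip{w_j-w^\star}{x}$. The
conditional expected loss of the round is
$\mathcal R=r_k^2+\gamma_k^2$. Write $\Pi(F_a(w))=c_aF_a(w)$, where
$c_a=\min\{1,5/\|F_a(w)\|\}$. The adjoint of
$w\mapsto(p_j/\gamma_j)_j$ sends a vector $z$ to the tuple
$(\gamma_jz_jx)_j$. Hence the $j$th component of $F_a^*\Pi(F_a(w))$ has
the form $b^a_jx$, for a vector $b^a\in\mathbb{R}^{J+1}$ computed below.
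The final projection cannot increase $\Phi$. Since $\|x\|\le1$ and
$\sum_a\kappa_a\le1/4$, the Cauchy--Schwarz inequality gives
\[
  \Delta\Phi\le-2\sum_a\kappa_a\ip{b^a}{r}+\Bigl\|\sum_a\kappa_ab^a\Bigr\|^2
  \le\sum_a\kappa_a\Gamma_a,\qquad
  \Gamma_a:=-2\ip{b^a}{r}+\frac14\|b^a\|^2.
\]

\noindent\textbf{The maps $F_1$ and $F_2$.} Here $F_a=G_h$ with
$h\in\{k,k+1\}$. Put $d_j=r_j-r_{j-1}$ for $1\le j\le h$, and $d_j=0$ for
all other $j$. Then $b^a_j=\frac{c_a}9(d_j-4d_{j+1})$, and
\[
  \sum_jr_j(d_j-4d_{j+1})=\sum_{j=1}^hd_j(r_j-4r_{j-1})
  =\frac52\|d\|^2-\frac32(r_h^2-r_0^2).
\]
Also $\frac14\|b^a\|^2\le\frac{25c_a^2}{324}\|d\|^2\le\frac{c_a}9\|d\|^2$.
Therefore
\[
  \Gamma_a\le\frac{c_a}9\bigl(3r_h^2-4\|d\|^2\bigr)\le\frac43r_k^2.
\]
For $h=k+1$, the last step uses
$3(r_k+d_{k+1})^2-4d_{k+1}^2\le12r_k^2$.

\medskip
\noindent\textbf{The map $F_3$.} The only nonzero entry of $b^3$ is
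$b^3_k=-c_3\gamma_kg$. It is an odd function of $g$, so
$\E[\Gamma_3]\le\gamma_k^2/4$. Thus
$\E[\Gamma_1+\Gamma_2+\Gamma_3]\le3\mathcal R$.

\medskip
\noindent\textbf{The map $F_4$.} Here $b^4_j=c_4r_j$ for
$j\le\min\{k',J\}$, and the other entries vanish. So
\begin{equation}\label{eq:gamma4}
  -\Gamma_4\ge c_4\sum_{j\le\min\{k',J\}}r_j^2
  \ge\gamma_{k'}^2\min\bigl\{\|F_4(w)\|^2,\,5\|F_4(w)\|\bigr\}\ge0.
\end{equation}
Suppose that $|g|\le1$. Since $N_k<3$, we have
$|p_j-p_{j-1}|\le9\gamma_j$ for $1\le j\le k$. Summing gives
\begin{equation}\label{eq:chain}
  |p_j-\hat y|\le9(\gamma_j-\gamma_k)+\gamma_k\le9\gamma_j,\qquad0\le j\le k.
\end{equation}
We claim that $|\hat y-y|\le20\gamma_{k'}$. For $k'\ge1$, this follows
from the minimality of $k'$. For $k'=0$, it follows from~\eqref{eq:chain}
and $|p_0|,|y|\le1$. As $\gamma_k\le2\gamma_{k'}$, we get
$|r_k|\le22\gamma_{k'}$ and $\mathcal R\le500\gamma_{k'}^2$.

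If $k'\le k$, then~\eqref{eq:chain} gives $|r_{k'}|\ge\gamma_{k'}$, so
$\|F_4(w)\|\ge1$. If $k'=k+1\le J$, then index $k+1$ was rejected, so
$N_{k+1}>1$. The identity
$(p_j-p_{j-1})/\gamma_j=r_j/\gamma_j-2r_{j-1}/\gamma_{j-1}$ then gives
$\|F_4(w)\|\ge N_{k+1}>1$. In both cases, \eqref{eq:gamma4} gives
$-\Gamma_4\ge\gamma_{k'}^2$. In the remaining case, $k'=J+1$ and
$\gamma_{k'}^2\le1/T$. Hence $-\Gamma_4\ge\mathcal R/500-1/T$ whenever
$|g|\le1$.

This event has probability at least $1/2$, and $-\Gamma_4$ is never
negative. Combining the four maps,
\[
  \E[\Delta\Phi]\le3\kappa\mathcal R-\frac\eta2\Bigl(\frac{\mathcal R}{500}-\frac1T\Bigr)
  \le-\frac{\eta\mathcal R}{2000}+\frac\eta{2T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
The final projection acts on each $w_j$ separately. It fixes every state
and does not increase distances in $\|\cdot\|_*$, so we may ignore it.
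The linear part of each $F_a$ has norm at most $1$. The step therefore
has length at most $5(\eta+3\kappa)\le6\eta$.

Put $z_a=\Pi(F_a(w))-\Pi(F_a(w'))$. Since $\Pi$ is the projection onto a
closed convex set, $\ip{F_a(w)-F_a(w')}{z_a}\ge\|z_a\|^2=D_a^2$. Hence
\[
  \Bigl\|w-w'-\sum_a\kappa_aF_a^*z_a\Bigr\|_*^2
  \le\|w-w'\|_*^2-2\sum_a\kappa_aD_a^2+\Bigl(\sum_a\kappa_aD_a\Bigr)^2.
\]
The last term is at most $\sum_a\kappa_aD_a^2$, because
$\sum_a\kappa_a\le1$.
\end{proof}

\subsection{The privacy cost of one release}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
If $\sigma=0$, then $P=Q$, and we let $\mathcal E$ consist of the
outcomes of probability zero. Assume $\sigma>0$. The constants hidden by
$O(\cdot)$ in this proof do not depend on $c_0,C_0,C_1$.

For $v>0$ and $t=v^{-K}$, we have $f'(v)=Kt^{1+1/K}e^{-t}\le K$. The
denominator $\nu(u)=f(u-1)+f(3-u)$ is at least $f(1)=1/e$. It follows
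that both $\log\nu$ and $\phi$ are $eK$-Lipschitz.

\medskip
\noindent\textbf{Exceptional outcomes.} For each outcome $o$, we can
write $P_o=f(v)/\nu(u)$ and $Q_o=f(v')/\nu(u')$ with $|v-v'|\le\sigma$.
Let $\bar v=\max\{v,v'\}$. Put $\ell=\ell_o=\min\{\bar v,1\}^{-K}\ge1$,
or $\ell=\infty$ if $\bar v\le0$. Then $P_o,Q_o\le e^{1-\ell}$. Declare
$o$ exceptional if
\[
  \ell>e^K+2\log(\sigma_0/\sigma).
\]
In that case~\eqref{eq:large} gives $P_o,Q_o\le\delta\sigma^2/(2J)$. In
particular, at most one outcome is exceptional.

\medskip
\noindent\textbf{The other outcomes.} If $o\notin\mathcal E$, then
$\ell\le e^K\sigma_0/\sigma$, and so
\[
  \sigma/\bar v\le\sigma\ell^{1/K}\le e\sigma_0\le1/(2K).
\]
Both $v$ and $v'$ are thus at least $(1-1/(2K))\bar v>0$. Between them,
the derivative of $v\mapsto v^{-K}$ has absolute value at most
$3K\ell^{1+1/K}$. For $z_o=\log(P_o/Q_o)$, this and~\eqref{eq:small} give
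\begin{equation}\label{eq:ratio}
  |z_o|\le6K\sigma\ell^{1+1/K},\qquad
  \alpha|z_o|\le6eK\alpha\sigma_0\ell\le\ell/K.
\end{equation}
Let $\chi_o=P_oz_o^2e^{\alpha|z_o|}$. If $\ell\le4K$, then
$\ell^{1/K}\le2$ and $\chi_o=O(K^4\sigma^2P_o)$. If $\ell>4K$, then
\[
  \chi_o\le36K^2\sigma^2\ell^3e^{1-3\ell/4}=O(K^2\sigma^2e^{-\ell/4})=O(K^2\sigma^2/J).
\]
We claim that each $o\notin\mathcal E$ satisfies
\begin{equation}\label{eq:chi}
  \chi_o=O\bigl(K^4\sigma^2(P_\rej+1/J)\bigr).
\end{equation}
The only case not yet covered is $o=\acc$ with $P_\rej<1/4$. Here
$|P_\rej-Q_\rej|\le eK\sigma\le1/(6\alpha)$. So $P_\acc,Q_\acc\ge1/2$ and
$|z_\acc|\le2|P_\rej-Q_\rej|\le1/\alpha$, which gives
$\chi_\acc\le4e(P_\rej-Q_\rej)^2$. If rejection is exceptional, then
$(P_\rej-Q_\rej)^2\le\sigma^2/J$. Otherwise, since $\alpha\ge2$,
\[
  (P_\rej-Q_\rej)^2=P_\rej^2(1-e^{-z_\rej})^2\le\chi_\rej.
\]
This proves~\eqref{eq:chi}.

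\medskip
\noindent\textbf{The moment bound.} Taylor's theorem gives
$e^{\alpha z}+\alpha e^{-z}\le1+\alpha+\alpha^2z^2e^{\alpha|z|}$ for all
real $z$. Take $z=z_o$, multiply by $P_o$, and sum over
$o\notin\mathcal E$. Since $P_oe^{-z_o}=Q_o$,
\begin{equation}\label{eq:moment}
  \sum_{o\notin\mathcal E}P_oe^{\alpha z_o}
  \le1+\alpha Q(\mathcal E)+\alpha^2\sum_{o\notin\mathcal E}\chi_o
  \le1+C'\alpha^2K^4\sigma^2\Bigl(P_\rej+\frac1J\Bigr)
\end{equation}
for an absolute constant $C'\ge1$. Set $C_1=2e^2C'$.

If $P_\rej\le1/J$, the right side of~\eqref{eq:moment} is at most
$1+B\sigma^2/J$. Suppose instead that $P_\rej>1/J\ge e^{-K}$. Then
rejection is not exceptional and $\ell_\rej\le K+1$, so
$e^{\alpha z_\rej}\ge e^{-2}$ by~\eqref{eq:ratio}. As $B\sigma^2\le1$,
multiplying the rejection term by $e^{-B\sigma^2}$ lowers the sum by at
least
\[
  \frac{P_\rej B\sigma^2}{2e^2}=C'\alpha^2K^4\sigma^2P_\rej.
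\]
What remains is again at most $1+B\sigma^2/J$. In both cases, the common
factor $e^{-B\sigma^2/J}$ brings the sum down to at most $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gaussian}]
By completing the square, the expectation equals
\[
  e^{\alpha(\alpha+1)s^2/2}\,\E\exp\bigl(-Bs^2\one\{|g+\alpha s|\le1\}\bigr).
\]
By~\eqref{eq:small}, $\alpha|s|\le1$ and $Bs^2\le1$. The event
$|g+\alpha s|\le1$ thus has probability at least $1/4$, and the
expression is at most $e^{\alpha^2s^2}(1-Bs^2/8)$. This is at most $1$,
because $B\ge8\alpha^2$.
\end{proof}

\end{document}
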